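# One-Shot Averaging with Exponentially Many Workers for Logistic Regression and Other Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex optimization in which each of $q$ workers holds $m$ sampled data rows and sends one $d$-dimensional vector, and the master returns the average. The bias of the local solutions limits how many workers are useful. Known corrections either require a quadratic objective or support only polynomially many workers. For logistic regression and other analytic losses, under bounded leverage and curvature, we construct a polynomial-time local estimator with bias $e^{-cm/d}$. It applies Newton's method to a sampled problem with random complex weights. The average agrees to first order with the estimator that pools all $mq$ rows as soon as $m\gg d\log(dq)$, and we prove that no averaging scheme improves the order of this threshold. The case $q=1$ shows that $\Theta(d\log d)$ samples are necessary and sufficient to estimate linear functionals of a logistic regression vector at the parametric rate.

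## 1. Introduction

Averaging independent local solutions needs one message per worker and no synchronization. It divides the variance by the number of workers and leaves the bias unchanged. Bartan and Pilanci (2020) identified this bias as the obstacle to massively parallel sketching. They removed it asymptotically for Gaussian sketches of ridge regression with equal singular values, by changing the regularization parameter. For logistic regression they used an iterative method, with an exact gradient and a synchronization at every step.

This paper asks whether one-shot averaging can be made essentially unbiased for the nonlinear problem itself. The minimizer of a logistic loss on $m$ rows typically has bias of order $d/m$, while the pooled estimator has error $\sqrt{d/(mq)}$. Plain averaging therefore stops improving at $q\approx m/d$. We show that the limit for the best averaging scheme is $q=\exp(\Theta(m/d))$.

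### 1.1 Previous Work and Contributions

*Quadratic problems.* Determinantal weights (Dereziński and Mahoney, 2019) and surrogate sketches (Dereziński et al., 2020) remove the bias of a sketched inverse Hessian exactly. Approximate corrections are given by Dereziński et al. (2021), Romanov et al. (2025), Niu et al. (2026) and Liu and Schäfer (2026). On a nonlinear problem, such methods correct only a single Newton step.

*Nonlinear problems.* In fixed dimension, Zhang et al. (2013) obtain the pooled rate for $q\lesssim m$, and for $q\lesssim m^2$ after a subsampling correction. Rosenblatt and Nadler (2016) quantify the loss from averaging as the dimension grows. Larger $q$ can be handled with more communication rounds (Shamir et al., 2014; Jordan et al., 2019), or with multilevel estimators whose local sample size is unbounded (Blanchet and Glynn, 2015).

*Inference.* With $N$ samples on one machine, classical normal approximations require $N\gg d^2$ (Portnoy, 1988). The jackknife lowers this to about $d^{3/2}$ for Z-estimators (Lin et al., 2024). Higher-order corrections go further for smooth functionals of means and covariances (Liu et al., 2017; Koltchinskii and Li, 2023). Sur and Candès (2019) treat $N\asymp d$ for Gaussian covariates and a correctly specified model.

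We prove the following, without a model for the labels.

1. A worker with $m$ rows can compute an estimator with exponentially small bias and the usual variance (Theorem 1).
2. The average has the first-order expansion of the pooled estimator, including its constant, even for unequal worker sizes (Theorem 2).
3. The sample requirement $m\gtrsim d\log(dq)$ is optimal (Theorem 3).

To our knowledge, earlier one-shot averaging guarantees for these losses allow only polynomially many workers.

Cancelling bias with complex randomness is not our idea. It rests on the mean value property and appears, for example, in Stefanski (1989). Our martingale is a variant of the analytic martingales of Edgar (1986). The work here is to control a nonlinear solution map that has singularities, using nearly linearly many rows, and to let the worker find the correct complex root. The lower bound uses moment matching, as in Cai and Low (2011) and Wu and Yang (2016).

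### 1.2 Paper Organization

Section 2 gives the setting and the sketch. Section 3 presents the algorithm and its guarantees, Section 4 the lower bound, and Section 5 examples. All proofs are in the supplementary section.

## 2. Preliminaries

### 2.1 Problem Setup and Notation

A *row* is a pair $(a,y)$ with $a\in\mathbb R^d$, drawn from a distribution $P$. Taking $P$ uniform on a fixed data set gives the uniform sampling sketch. The goal is to minimize

$$f(x)=\mathbb E\,\ell(a^Tx,y)+\tfrac\lambda2\|x\|^2,\qquad\lambda\ge0 .$$

Here $\ell(\cdot,y)$ is convex and differentiable, and $f$ is finite. Workers hold independent i.i.d. samples from $P$.

Let $\Sigma=\mathbb E\,aa^T$ and $G=\Sigma+\lambda I\succ0$. Write $\|x\|_G^2=x^TGx$ and $d_\lambda=\operatorname{tr}(\Sigma G^{-1})\le d$.

**Definition 1.** For $\nu,D\ge1$, the problem is *$(\nu,D)$-regular* if $a^TG^{-1}a\le D$ almost surely, and for every $s\in[0,1]$ there is a point $x_s$ with $\nabla f(x_s)=(1-s)\nabla f(0)$ such that:

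- almost surely, $\ell'(\cdot,y)$ extends holomorphically to the disc $|z-a^Tx_s|<1$, with $|\ell'|\le1$ there;
- $H_s:=\nabla^2f(x_s)\succeq G/\nu$.

The points $x_s$ are unique, and they join $x_0=0$ to the minimizer $x_1=x^*$. For data with balanced leverage scores, $D$ is of order $d_\lambda$. Section 5 verifies regularity for logistic regression.

Put $H=H_1$, $g=\ell'(a^Tx^*,y)\,a$ and $\Omega=\operatorname{Cov}(g)$. Workers know a number $\lambda_0>0$ with $G\succeq\lambda_0I$; if $\lambda>0$, they can take $\lambda_0=\lambda$. The ratio $\kappa=\|G\|/\lambda_0$ will enter only through its logarithm. Positive constants $c,C$ depend only on $\nu$ and may change between occurrences.

### 2.2 Sampling with Complex Weights

A worker with $m$ rows draws $K=\min\{\mathrm{Poisson}(m/2),m\}$ and selects $K$ of its rows uniformly without replacement. Each selected row receives an independent weight

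$$w=\frac4m\,e^{\mathrm i\theta},\qquad\theta\text{ with density }\frac{1+\cos\theta}{2\pi}\text{ on }[-\pi,\pi].\tag{1}$$

Then $\mathbb Ew=2/m$, and $\mathbb Ew^k=0$ for all $k\ge2$. Thus adding a row changes the mean of a holomorphic function by exactly its first-order term.

## 3. Averaging for Analytic Losses

Given the selected rows, define for $x\in\mathbb C^d$

$$\Phi_s(x)=\sum_{k=1}^Kw_k\big[\ell'(a_k^Tx,y_k)-(1-s)\ell'(0,y_k)\big]a_k+\lambda x .$$

The equation $\Phi_1(x)=0$ is the sketched optimality condition, with the original regularization parameter. It may have many complex roots. Since $\Phi_0(0)=0$, the worker selects one by continuation in $s$.

> **Algorithm 1: One local run**
>
> 1. Draw the rows and weights of Section 2.2. Set $u=0$ and $M=\lceil\sqrt m\,\rceil$.
> 2. For $j=1,\dots,M+\lceil\log_2m\rceil$, set $s=\min\{j/M,1\}$ and update $u\leftarrow u-\Phi_s'(u)^{-1}\Phi_s(u)$.
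> 3. If every step was defined and $\lambda_0\|u\|^2\le m$, return $\hat x=\operatorname{Re}u$. Otherwise return $\hat x=0$.

A run takes $O(\sqrt m)$ Newton steps on the local data. It does not use $\nu$, $D$ or $q$.

**Theorem 1 (Exponentially small bias).** *If the problem is $(\nu,D)$-regular and $m\ge CD\log(2\kappa m)$, then*

$$\|\mathbb E\hat x-x^*\|_G\le e^{-cm/D},\qquad\mathbb E\|\hat x-x^*\|_G^2\le\frac{C(1+d_\lambda)}m .$$

*Hence, for every $q$, the average $\bar x$ of $q$ workers satisfies*

$$\mathbb E\|\bar x-x^*\|_G^2\le\frac{C(1+d_\lambda)}{mq}+e^{-2cm/D}.$$

### 3.1 Varying Sketch Sizes and Pooled Accuracy

Now let worker $k$ hold $m_k$ rows, and put $N=\sum_km_k$. Each worker performs $T$ runs on its own rows, with independent selections and weights, and sends their mean $\hat x_k$. The master returns $\bar x=\sum_k(m_k/N)\hat x_k$.

The benchmark is the first-order error of the estimator that minimizes the loss on all $N$ rows:

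$$\xi=-H^{-1}\Big(\frac1N\sum_{i=1}^Ng_i+\lambda x^*\Big),\qquad\mathbb E\xi=0,\qquad\operatorname{Cov}\xi=\frac{H^{-1}\Omega H^{-1}}N .$$

**Theorem 2 (Pooled accuracy in one round).** *Let the problem be $(\nu,D)$-regular and let $0<\varepsilon\le1$. Suppose*

$$\min_km_k\ge C\varepsilon^{-2}D\log(2\kappa N),\qquad T\ge C\varepsilon^{-2}.$$

*Then $\bar x-x^*=\xi+\mathcal R$, where for every $v\in\mathbb R^d$*

$$\mathbb E(v^T\mathcal R)^2\le\varepsilon^2\,\frac{v^TG^{-1}v}N,\qquad\mathbb E\|\mathcal R\|_G^2\le\varepsilon^2\,\frac{1+d_\lambda}N .$$

**Corollary 1.** *Consider regular problems with fixed $\nu$, with $T\to\infty$ and $\min_km_k/(D\log(2\kappa N))\to\infty$. Let $\sigma_v^2=v^TH^{-1}\Omega H^{-1}v$, and suppose $\sigma_v^2/(v^TG^{-1}v)$ is bounded away from zero. Then*

$$\sqrt N\,v^T(\bar x-x^*)/\sigma_v\ \Rightarrow\ \mathcal N(0,1).$$

*Remark.* The logistic derivative has complex poles, so every prediction $a^Tx$ must be controlled. Bounding its change by $\sqrt D\,\|x-x^*\|_G$ would require $m\gtrsim Dd_\lambda$, which is quadratic in the dimension. The proof instead randomizes the weights one at a time. The root is then a martingale, hence so is each prediction, and the predictions fluctuate by only $\sqrt{D/m}$.

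## 4. Limits of Averaging

An *averaging scheme* applies an arbitrary, possibly randomized, estimator independently to each worker's $m$ rows and averages the $q$ results. For $q=1$ this includes every estimator.

Let $\mathcal P_d$ be the following family of unregularized logistic problems. The covariate is $a=\sqrt d\,e_j$ with $j$ uniform, and $\Pr(y=1\mid j)=(1+t_j)/2$ for an unknown $t\in[0,\frac12]^d$. These models are correctly specified and $(6,d)$-regular, with $G=I$.

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ such that, if $m\le c\,d\log(dq)$, every averaging scheme satisfies*

$$\sup_{P\in\mathcal P_d}\mathbb E\big(v^T(\bar x-x^*)\big)^2\ge e^{-12}(dq)^{-2/5},\qquad v=\mathbf 1/\sqrt d .$$

For $m\ge d$, the pooled benchmark is $O(1/(mq))=O(1/(dq))$, which is polynomially smaller. Theorem 2 attains that benchmark when $m\ge Cd\log(2dq)$. The threshold for pooled accuracy in every direction is therefore

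$$m\asymp d\log(2dq).$$

For $q\ge d$, the same threshold holds for the squared norm, since the lower bound is then at least $e^{-12}q^{-4/5}$ and the benchmark is $O(1/q)$. For $q=1$, the parametric rate for linear functionals begins at $N\asymp d\log d$.

## 5. Example Applications

### 5.1 Logistic Regression

Let $\ell(z,y)=\log(1+e^z)-yz$ with $y\in\{0,1\}$. The conditional law of $y$ is arbitrary.

**Proposition 1.** *Suppose $a^TG^{-1}a\le D$ almost surely, $\mathbb E(v^Ta)^4\le\tau\|v\|_G^4$ for all $v$, and $f$ has a minimizer with $\|x^*\|_G\le b$. Then the problem is $(\nu,D)$-regular, with $\nu$ depending only on $\tau$ and $b$.*

For example, take bounded features with a well-conditioned covariance and constant $\tau,b$. Then $O(d\log(2dq))$ rows per worker give the pooled rate.

### 5.2 Ridge Regression

Let $\ell(z,y)=(z-y)^2/4$, with responses scaled so that $|y|\le1$ and $|a^Tx^*-y|\le1$. Then $x_s=sx^*$, and the problem is $(2,D)$-regular whenever $a^TG^{-1}a\le D$. The theorems apply to every spectrum.

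## 6. Conclusion

For regular analytic losses, one-shot averaging can use exponentially many workers, and the exponent is optimal up to a constant. The results do not cover nonsmooth losses or unbounded leverage. For $q>1$, the lower bound concerns averaging and leaves other aggregation rules open. We have not optimized the constants or tested the method numerically.

## 7. Supplementary Material

We use two standard inequalities. Put $\beta=\exp\big(-u^2/(2\sigma^2+2bu/3)\big)$.

- **Freedman (1975).** Take a real martingale that starts at $0$ and has increments bounded by $b$. The probability that its absolute value reaches $u$ while its total predictable variance is at most $\sigma^2$ is at most $2\beta$.
- **Matrix Bernstein (Tropp, 2012).** Take independent centered real symmetric $k\times k$ matrices with $\|Y_i\|\le b$ and $\|\sum\mathbb EY_i^2\|\le\sigma^2$. Then $\Pr(\|\sum Y_i\|\ge u)\le2k\beta$.

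### 7.1 Proofs of Theorems in Section 3

Replace $a$ by $G^{-1/2}a$ and $x$ by $G^{1/2}x$. Newton's method commutes with this change of variables. The regularizer now has gradient $\Lambda x$ with $\Lambda=\lambda G^{-1}$, and

$$\|a\|^2\le D,\quad\Sigma\preceq I,\quad\operatorname{tr}\Sigma=d_\lambda,\quad H_s\succeq I/\nu,\quad\|\hat x\|^2\le\kappa m .$$

Cauchy–Schwarz gives $\|\nabla f(0)\|\le1$. The implicit function theorem gives $\dot x_s=-H_s^{-1}\nabla f(0)$, so

$$\|x_s-x_{s'}\|\le\nu|s-s'|.\tag{2}$$

Fix $0<\eta\le1/(300\nu)$ and assume

$$\eta^2m\ge C_0D\log(2\kappa m).\tag{3}$$

The constant $C_0=C_0(\nu)$ is chosen last, and the other constants do not depend on it. In particular, $D/m$ is an arbitrarily small multiple of $\eta^2$.

Both theorems follow from the next statement. Let $\hat g$ be the mean of $g$ over the worker's $m$ rows, and put $\xi_{\rm loc}=-H^{-1}(\hat g-\mathbb Eg)$.

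**Proposition 2.** *Under (3), one run satisfies $\hat x=x^*+\xi_{\rm loc}+Z+R$. Here $Z$ is a function of the rows and the run's randomness, with $\mathbb E[Z\mid\text{rows}]=0$ and $\operatorname{Cov}Z\preceq\frac8mH^{-1}\Sigma H^{-1}$. For every unit vector $v$,*

$$\|\mathbb ER\|\le e^{-c\eta^2m/D},\qquad\mathbb E(v^TR)^2\le\frac{C\eta^2}m,\qquad\mathbb E\|R\|^2\le\frac{C\eta^2(1+d_\lambda)}m .$$

The proof embeds the sketch in an auxiliary i.i.d. sample $(a_i,y_i)_{i\le n}$, where $n\ge m^4$ is chosen below. This sample is used only in the analysis.

#### A representing measure

Put $\varrho=4/m$ and $r=1/(n\varrho)$. Let $W=0$ with probability $\frac{1-r}{1+r}$. Otherwise let $W=\varrho e^{\mathrm i\theta}$, where $\theta$ has density

$$\frac{1+\cos\theta}{2\pi}\cdot\frac{1-r}{1-2r\cos\theta+r^2}.\tag{4}$$

**Lemma 1.** *If $\phi$ is holomorphic on $|\zeta|<2\varrho$, then $\mathbb E\phi(W)=\phi(1/n)$. Also $\mathbb E|W|\le2/n$ and $\mathbb E|W|^2\le8/(mn)$.*

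*Proof.* By the mean value property, we may replace the atom at $0$ by the uniform law on $|\zeta|=\varrho$. The angle then has density $1/(2\pi)$ times

$$\frac{1-r}{1+r}\Big(1+\frac{2r(1+\cos\theta)}{1-2r\cos\theta+r^2}\Big)=\frac{1-r^2}{1-2r\cos\theta+r^2}.$$

This is the Poisson kernel at the point $r\varrho=1/n$. That proves the identity, and also shows that (4) integrates to one. The moment bounds follow from $\Pr(W\ne0)\le2r$. ∎

#### Local inversion

Fix $s$. Define $\psi_i(z)=\ell'(z,y_i)-(1-s)\ell'(0,y_i)$. For $w\in\mathbb C^n$, put

$$\Phi(x,w)=\sum_iw_i\psi_i(a_i^Tx)a_i+\Lambda x,\qquad J=\partial_x\Phi,\qquad B(w)=\sum_i|w_i|a_ia_i^T .$$

Cauchy's estimates give $|\psi_i|\le2$, $|\psi_i'|\le2$ and $|\psi_i''|\le8$ within distance $1/2$ of $a_i^Tx_s$.

Let $|h|_\infty=\max_i|a_i^Th|$, so that $|h|_\infty\le\sqrt D\|h\|$. Define the convex set $\mathcal U_s=\{x\in\mathbb C^d:|x-x_s|_\infty<4\eta\}$. Call $w$ *admissible* if $\|J(x_s,w)-H_s\|\le4\eta$ and $\|B(w)\|\le4$.

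**Lemma 2.** *Let $w$ be admissible, suppress it from the notation, and let $x,x+h\in\mathcal U_s$.*

(a) *We have $\|J(x)-H_s\|\le132\eta$, $\|J(x)^{-1}\|\le2\nu$, and $\|h\|\le2\nu\|\Phi(x+h)-\Phi(x)\|$.*

(b) *If $|x-x_s|_\infty\le3\eta$ and $2\nu\sqrt D\|\Phi(x)\|<\eta$, then $\Phi$ has a unique root in $\mathcal U_s$. The iterates of $\Gamma(u)=u-H_s^{-1}\Phi(u)$ from $x$ converge to it at rate $1/2$.*

(c) *The remainder $e=\Phi(x+h)-\Phi(x)-J(x)h$ satisfies, for all $v\in\mathbb C^d$,*

$$|v^Te|^2\le64\|h\|^2\sum_i|w_i|\,|v^Ta_i|^2|a_i^Th|^2,\qquad\|e\|\le16\sqrt D\|h\|^2 .$$

*Proof.* For complex $c_i$, Cauchy–Schwarz gives $\|\sum c_ia_ia_i^T\|\le\|\sum|c_i|a_ia_i^T\|$. Hence $\|J(x)-J(x_s)\|\le8\cdot4\eta\cdot4$. Since $132\nu\eta\le1/2$, the map $\Gamma$ is $1/2$-Lipschitz on $\mathcal U_s$, and (a) follows.

For (b), the closed ball about $x$ of radius $2\nu\|\Phi(x)\|$ lies in $\mathcal U_s$, and $\Gamma$ maps it into itself. Uniqueness follows from (a).

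For (c), Taylor's theorem gives $|v^Te|\le4\sum_i|w_i||v^Ta_i||a_i^Th|^2$. Cauchy–Schwarz and $\|B(w)\|\le4$ give the first bound. The second follows from $|a_i^Th|^2\le D\|h\|^2$. ∎

#### The martingale of roots

Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, and let $W_1,\dots,W_n$ be copies of $W$. These are mutually independent and independent of the rows. Start from $w^0=\mathbf 1/n$. Obtain $w^t$ from $w^{t-1}$ by replacing the weight of row $\pi(t)$ with $W_t$.

Let $\mathcal F_t$ be generated by all the rows and by $(\pi(u),W_u)_{u\le t}$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Put

$$\omega_t=W_t-1/n,\qquad\Sigma_t=\mathbb E_{t-1}\,a_{\pi(t)}a_{\pi(t)}^T .$$

Then $\mathbb E\omega_t=0$, $|\omega_t|\le2\varrho$ and $\mathbb E|\omega_t|^2\le8/(mn)$. We now define points $X_t$ and *safe* times recursively.

Time $0$ is safe if each of

$$\|\Sigma_1-\Sigma\|_F,\qquad\|J(x_s,w^0)-H_s\|_F,\qquad\|\Phi(x_s,w^0)\|$$

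is at most $n^{-1/4}$. These are norms of centered sample means, so by Chebyshev's inequality this fails with probability at most $CD^2/\sqrt n$. If time $0$ is safe, Lemma 2 gives a root $X_0$ of $\Phi(\cdot,w^0)$ with $\|X_0-x_s\|\le2\nu n^{-1/4}$ and $|X_0-x_s|_\infty\le\eta$. Otherwise set $X_0=x_s$.

At every safe time, $X_t$ will be a root of $\Phi(\cdot,w^t)$ and

$$\|J(x_s,w^t)-H_s\|\le2\eta,\qquad\|B(w^t)\|\le3,\qquad|X_t-x_s|_\infty\le2\eta.\tag{5}$$

Suppose time $t-1$ is safe. Replace the weight of row $\pi(t)$ by any $\zeta$ with $|\zeta|<2\varrho$. This changes $J$ and $B$ by at most $CD/m$, and changes $\Phi(X_{t-1},\cdot)$ by at most $C\sqrt D/m$. By (3), the new weights are admissible and Lemma 2(b) applies at $X_{t-1}$.

The resulting root $X(\zeta)$ is holomorphic in $\zeta$, because it is a uniform limit of holomorphic iterates. It satisfies $X(1/n)=X_{t-1}$. Set $X_t=X(W_t)$, and call time $t$ safe if (5) holds.

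If time $t-1$ is unsafe, set $X_t=X_{t-1}$ and call time $t$ unsafe. By Lemma 1, applied conditionally on $\mathcal F_{t-1}$ and $\pi(t)$, the process $X_t$ is a martingale.

**Lemma 3.** *Time $n$ is unsafe with probability at most $Cn^2e^{-c_0\eta^2m/D}+CD^2/\sqrt n$, where $c_0$ and $C$ do not depend on $n$.*

*Proof.* Let $\Delta_t=X_t-X_{t-1}$ and $Q_t=\|\mathbb E_{t-1}\Delta_t\Delta_t^*\|$. Suppose time $t-1$ is safe, and write $i=\pi(t)$ and $J_{t-1}=J(X_{t-1},w^{t-1})$. Lemma 2(a) gives

$$\|\Delta_t\|\le4\nu|\omega_t|\|a_i\|\le C\sqrt D/m.\tag{6}$$

Expanding the equation $\Phi(X_t,w^t)=0$ gives

$$J_{t-1}\Delta_t=-\omega_t\psi_i(a_i^TX_t)\,a_i-e_t,\tag{7}$$

where $e_t$ is the remainder of Lemma 2(c) for the weights $w^{t-1}$. For any $\mathcal F_{t-1}$-measurable $v$, that lemma and (6) yield

$$\mathbb E_{t-1}|v^Te_t|^2\le\frac{CD}{m^2}\sum_j|w_j^{t-1}|\,|v^Ta_j|^2\,DQ_t\le C\Big(\frac Dm\Big)^2Q_t\|v\|^2.\tag{8}$$

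The matrix $J_{t-1}^{-1}$ is $\mathcal F_{t-1}$-measurable and has norm at most $2\nu$, and $W_t$ is independent of $\pi(t)$. So (7) and (8) give

$$Q_t\le\frac{C\|\Sigma_t\|}{mn}+C\Big(\frac Dm\Big)^2Q_t .$$

By (3) the last term can be absorbed. Since $Q_t=0$ after an unsafe time, in all cases

$$Q_t\le\frac{C\|\Sigma_t\|}{mn}.\tag{9}$$

Let $V=\frac1n\sum_t\|\Sigma_t\|$. Each $\Sigma_t$ is a mean of $n-t+1$ i.i.d. terms, so $\mathbb E\|\Sigma_t-\Sigma\|_F\le D/\sqrt{n-t+1}$. Therefore $\mathbb E(V-1)_+\le2D/\sqrt n$. It follows that $\mathbb EV\le2$ and $\Pr(V>2)\le2D/\sqrt n$.

For each $j$, the martingale $a_j^T(X_t-X_0)$ has increments at most $CD/m$ by (6). Its predictable variance is at most $CDV/m$ by (9). Apply Freedman's inequality to the real and imaginary parts and sum over $j$:

$$\Pr\Big(\max_t|X_t-X_0|_\infty>\eta,\ V\le2\Big)\le4ne^{-c\eta^2m/D}.$$

Finally, condition on $\pi$ and on rows for which time $0$ is safe. The matrices $J(x_s,w^t)$ and $B(w^t)$ are sums of independent terms. The first has mean $J(x_s,w^0)$, and the second has mean at most $2\Sigma_1$.

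The centered terms, split into real and imaginary parts, have norms and total variances at most $CD/m$. They act on the span of the rows, which has dimension at most $n$. By matrix Bernstein and a union bound over $t$, all deviations are at most $\eta$, except with probability $Cn^2e^{-c\eta^2m/D}$.

Outside these events, (5) holds at every step by induction. ∎

#### Proof of Proposition 2

Choose $n=\lceil\exp(c_0\eta^2m/(4D))\rceil$. By (3), $n\ge m^4$.

*Step 1: coupling.* The rows with nonzero weight in $w^n$ are i.i.d. from $P$ and independent of their weights. Their number $K'$ is binomial with parameters $n$ and $p=2r/(1+r)$. By the standard Poisson approximation, its total variation distance from $\mathrm{Poisson}(m/2)$ is at most $np^2+|np-m/2|\le Cm^2/n$.

The density (4) is $1+O(r)$ times the density in (1). Also $\mathbb E\,2^{\mathrm{Poisson}(m/2)-m}\le e^{-m/6}$, which controls the truncation at $m$. We can therefore couple these weighted rows with the worker's sketch so that they agree, except with probability $Cm^2/n+e^{-m/6}$.

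Let $\mathcal G$ be the event that they agree and that time $n$ is safe for every $s_j=j/M$, $0\le j\le M$. Lemma 3 and (3) give

$$\Pr(\mathcal G^c)\le e^{-c\eta^2m/D}.\tag{10}$$

*Step 2: the algorithm finds the correct root.* Work on $\mathcal G$, and let $Y_j$ be the terminal root $X_n$ for $s=s_j$. Uniqueness gives $Y_0=0$. By (2) and (3), $|x_{s_j}-x_{s_{j-1}}|_\infty\le\eta$, so $Y_{j-1}\in\mathcal U_{s_j}$.

The sketch satisfies $\sum|w_i|\le4$ and $\|B(w)\|\le4$. By Cauchy–Schwarz,

$$\|\Phi_{s_j}(Y_{j-1})\|=\frac1M\Big\|\sum_iw_i\ell'(0,y_i)a_i\Big\|\le\frac4M .$$

Lemma 2(a) then gives $\|Y_j-Y_{j-1}\|\le8\nu/M$.

If $\|u-Y_j\|\le16\nu/M$, then $u\in\mathcal U_{s_j}$. By Lemma 2(a), Lemma 2(c) and (3), its Newton update $u^+$ satisfies

$$\|u^+-Y_j\|\le32\nu\sqrt D\,\|u-Y_j\|^2\le\tfrac12\|u-Y_j\|.$$

By induction, iterate $j$ is within $8\nu/M$ of $Y_j$ for every $j\le M$. The remaining steps converge quadratically and end within $2^{-m}$ of $Y_M$. Since $\|Y_M\|\le8\nu$, the norm test is passed. Thus $\|\hat x-\operatorname{Re}Y_M\|\le2^{-m}$ on $\mathcal G$.

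*Step 3: linearization.* Take $s=1$, and define

$$L_t=-\omega_tH^{-1}g_{\pi(t)},\qquad R^\circ=\sum_{t=1}^n\mathbf 1\{t-1\text{ is safe}\}\,(\Delta_t-L_t).$$

The summands are martingale differences. When time $t-1$ is safe, (7) gives

$$\Delta_t-L_t=-\omega_t\big[\psi_i(a_i^TX_t)-\psi_i(a_i^Tx^*)\big]J_{t-1}^{-1}a_i-\omega_t\big(J_{t-1}^{-1}-H^{-1}\big)g_i-J_{t-1}^{-1}e_t .$$

The bracket is at most $8\eta$ in modulus, and $\|J_{t-1}^{-1}-H^{-1}\|\le C\eta$. Using (8), (9) and $D/m\le\eta$, we get for unit $v$

$$\mathbb E_{t-1}|v^T(\Delta_t-L_t)|^2\le\frac{C\eta^2\|\Sigma_t\|}{mn}.$$

Lemma 2(c) and (6) also give $\|\Delta_t-L_t\|\le C\eta|\omega_t|\|a_i\|$. Summing over $t$,

$$\mathbb ER^\circ=0,\qquad\mathbb E|v^TR^\circ|^2\le\frac{C\eta^2}m,\qquad\mathbb E\|R^\circ\|^2\le\frac{C\eta^2d_\lambda}m.\tag{11}$$

In addition, $\|R^\circ\|\le C\sqrt D(1+K'/m)$, so $\mathbb E\|R^\circ\|^4\le CD^2$.

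From the worker's sketch, define

$$L=-H^{-1}\Big(\sum_{k=1}^K(\operatorname{Re}w_k)g_k-\mathbb Eg\Big),\qquad R_1=\hat x-x^*-L .$$

On $\mathcal G$ we have $Y_M=X_0+\sum_tL_t+R^\circ$. Both $X_0-x^*$ and $\frac1n\sum_ig_i-\mathbb Eg=\Phi(x^*,w^0)$ have norm at most $Cn^{-1/4}$. Hence $\|R_1-\operatorname{Re}R^\circ\|\le Cn^{-1/4}+2^{-m}$ on $\mathcal G$.

The bound $\|R_1\|\le C\sqrt{\kappa m}$ always holds. By Cauchy–Schwarz, (10) and (3),

$$\mathbb E\|R_1-\operatorname{Re}R^\circ\|^2\le C\big(n^{-1/2}+4^{-m}\big)+C\kappa m\Pr(\mathcal G^c)^{1/2}\le e^{-c\eta^2m/D}.\tag{12}$$

For large $C_0$, the right side is at most $\eta^2/m$. So (11) and (12) give $R_1$ the three bounds claimed for $R$.

*Step 4: the linear term.* Conditionally on the worker's $m$ rows, $L$ has mean $-H^{-1}(\gamma\hat g-\mathbb Eg)$, where $\gamma=2\mathbb EK/m=1-O(e^{-m/6})$. Put

$$Z=L-\mathbb E[L\mid\text{rows}],\qquad R=R_1+(1-\gamma)H^{-1}\hat g .$$

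The added term has norm at most $C\sqrt De^{-m/6}$, so the three bounds persist after adjusting the constants.

Both $\mathbb EK$ and $\operatorname{Var}K$ are at most $m/2$. The covariance formula for a random sum gives

$$\operatorname{Cov}Z\preceq\operatorname{Cov}L\preceq\frac m2\cdot\frac{16}{m^2}\,H^{-1}\Sigma H^{-1}.\qquad∎$$

**Proof of Theorem 1.** Apply Proposition 2 with $\eta=1/(300\nu)$. The vectors $\xi_{\rm loc}$ and $Z$ are centered and have second moments at most $Cd_\lambda/m$. This gives the first two bounds. The third is the bias–variance decomposition. ∎

**Proof of Theorem 2.** Apply Proposition 2 to every run, with $\eta$ a small multiple of $\varepsilon$. Since $\mathbb Eg=-\Lambda x^*$, the weighted mean of the workers' terms $\xi_{\rm loc}$ equals $\xi$. Hence $\mathcal R=\sum_k(m_k/N)U_k$, where $U_k$ is the mean of $Z+R$ over the runs of worker $k$.

Given the rows, the copies of $Z$ are independent and centered. Jensen's inequality handles the copies of $R$. For unit $v$ we obtain

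$$\mathbb E(v^TU_k)^2\le\frac{C(\eta^2+1/T)}{m_k},\qquad\|\mathbb EU_k\|\le e^{-c\eta^2m_k/D}\le\frac1N .$$

The workers are independent, so

$$\mathbb E(v^T\mathcal R)^2\le\frac{C(\eta^2+1/T)}N+\frac1{N^2}\le\frac{\varepsilon^2}N .$$

The norm bound is proved in the same way, with the factor $1+d_\lambda$. Undoing the change of variables gives the stated form. ∎

**Proof of Corollary 1.** Theorem 2 applies with $\varepsilon\to0$, so $\sqrt N\,v^T\mathcal R/\sigma_v\to0$ in $L^2$. The variable $v^T\xi/\sigma_v$ is the mean of $N$ i.i.d. centered terms of variance one. These terms are bounded by $C'\sqrt D=o(\sqrt N)$ for a constant $C'$. Lindeberg's theorem applies. ∎

### 7.2 Proof of the Theorem in Section 4

For $P\in\mathcal P_d$, the fitted probability of class $j$ at $x_s$ is $(1+st_j)/2$. Thus $H_s\succeq\frac3{16}I$. Together with the bound on $\ell'$ in Section 7.3, this proves $(6,d)$-regularity. Moreover,

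$$v^Tx^*=\frac1d\sum_jh(t_j)\in[0,2],\qquad h(t)=\log\frac{1+t}{1-t}.$$

**Proof of Theorem 3.** Choose an odd integer $r$ with $\frac1{15}\log(dq)\le r<\frac1{15}\log(dq)+2$. For $b\in\{0,1\}$, let $\mu_b$ put mass $2^{1-r}\binom ri$ on the point $i/(2r)$, for each $0\le i\le r$ with $i\equiv b\pmod2$.

By the mean value theorem for finite differences, every smooth $\phi$ satisfies

$$\int\phi\,d(\mu_1-\mu_0)=2^{1-r}(2r)^{-r}\phi^{(r)}(z)\quad\text{for some }z\in[0,\tfrac12].$$

So $\mu_0$ and $\mu_1$ have the same moments of order less than $r$. Since $r$ is odd,

$$h^{(r)}(z)=(r-1)!\,\big[(1+z)^{-r}+(1-z)^{-r}\big]\ge2(r-1)! .$$

Using $r!\ge(r/e)^r$, we obtain

$$\int h\,d(\mu_1-\mu_0)\ge\frac4r(4e)^{-r}\ge4e^{-3r}.\tag{13}$$

Let $\mathcal E$ denote the supremum in the theorem. We may assume $\mathcal E\le1$. For one worker, put $U=v^T\hat x$. Under every $P\in\mathcal P_d$, the bias of $U$ is at most $\sqrt{\mathcal E}$ in absolute value, and its variance is at most $q\mathcal E$. In particular, $\mathbb EU^2\le10q$.

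Draw the $t_j$ independently from $\mu_b$, and let $\mathbb Q_b$ be the resulting law of one worker's data. Let $A$ be the event that every covariate value appears fewer than $r$ times. Moment matching shows that $\mathbb Q_0$ and $\mathbb Q_1$ agree on $A$. Under both laws,

$$\alpha:=\Pr(A^c)\le d\binom mrd^{-r}\le d\Big(\frac{em}{rd}\Big)^r .$$

By Cauchy–Schwarz, the two means of $U$ differ by at most $2\sqrt{10q\alpha}$. Each is within $\sqrt{\mathcal E}$ of the corresponding $\int h\,d\mu_b$. By (13),

$$4e^{-3r}\le2\sqrt{\mathcal E}+2\sqrt{10q\alpha}.$$

We have $dq\le e^{15r}$ and $m\le15cdr$. Taking $c=e^{-25}/15$ gives $q\alpha\le e^{-9r}$, so the last term is at most $2e^{-3r}$. Hence $\mathcal E\ge e^{-6r}\ge e^{-12}(dq)^{-2/5}$. ∎

### 7.3 Proof of the Proposition in Section 5

**Proof of Proposition 1.** Let $\sigma(z)=1/(1+e^{-z})$. On the strip $|\operatorname{Im}z|<\pi/2$ we have $\operatorname{Re}e^{-z}>0$, so $\sigma$ is holomorphic and $|\sigma|\le1$. The derivative $\ell'$ equals $\sigma(z)$ or $-\sigma(-z)$. This verifies the analytic condition.

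Let $\|x\|_G\le\rho$ and $\|v\|_G=1$. The Cauchy–Schwarz and Chebyshev inequalities give

$$\mathbb E\big[(v^Ta)^2\,\mathbf 1\{|a^Tx|>2\sqrt\tau\rho\}\big]\le\tfrac12 .$$

Therefore $\nabla^2f(x)\succeq\mu(\rho)G$, where $\mu(\rho)=\frac12\sigma'(2\sqrt\tau\rho)$.

By convexity, $f(x)-f(x^*)\ge\frac12\mu(b+1)\|x-x^*\|_G$ whenever $\|x-x^*\|_G\ge1$. Since $f(0)-f(x^*)\le\log2$, the set $\{f\le f(0)\}$ lies in the ball of radius $\rho_0=b+1+2/\mu(b+1)$.

Solve $\dot x_s=-\nabla^2f(x_s)^{-1}\nabla f(0)$ with $x_0=0$. Along this curve $\nabla f(x_s)=(1-s)\nabla f(0)$, so $f(x_s)$ is nonincreasing for $s\le1$. The curve stays in the compact set $\{f\le f(0)\}$ and therefore exists on $[0,1]$. The curvature condition holds with $\nu=1/\mu(\rho_0)$. ∎
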